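# Identifying causal genotype-phenotype relationships when only one parent is genotyped

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang, Cabreros and Storey proved that their transmission mean parameter is nonzero exactly when a genotype is causal for a trait, provided that both parents are genotyped and the effect is monotone. We remove both requirements without using phase or a model of mating. Under the same trait model, unphased parent-child pairs determine the two genotype effects up to at most two candidate values. The second candidate exists only in one explicitly described configuration of confounding, where no method can exclude it. That configuration is impossible if any positive fraction of the families are trios, or if an observed covariate predicts the missing parent's allele. We construct the transmission parity test (TPT), which is valid at every sample size under arbitrary confounding. In smooth location models its sample size is optimal up to a constant at every alternative. For linked loci, we characterize all genotype-phenotype maps that are compatible with the data when the recombination process is unknown.

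**Keywords:** causal inference, identification, missing parents, parent-child duos, potential outcomes, transmission mean test

## 1 Introduction

A heterozygous parent passes on either allele with equal probability, so a family study contains a randomized experiment. Tang, Cabreros and Storey [1] formalized this experiment with potential outcomes. Their main theorem states that the average causal effect (ACE) of a genotype is nonzero if and only if the parameter of their transmission mean test (TMT) is nonzero. They deduce that the transmission disequilibrium test (TDT) [2] is also a test of causality. The argument requires both parental genotypes and a trait that is monotone in the allele count. The TMT has since been extended to families with several children [3]. For missing parents, [1] suggests imputation as future work.

Many cohorts genotype only a mother and her child. When both are heterozygous, the transmitted allele is unknown, and discarding these *duos* biases the test [4]. Existing remedies assume a symmetry between the parents [5] or impute from population allele frequencies [6]. Tests that model the missing genotypes can fail when missingness is informative [7]. Methods that work directly with the transmitted allele [8, 9] need phase to determine it.

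Our starting point is that the child of a heterozygous parent is heterozygous with probability one half, whatever the other parent transmits. This fact is known: Shi et al. [10] used it as a constraint in log-linear models for case-mother/control-mother studies. The other closest work constructs tests and estimating functions that are unbiased for every parental genotype distribution [11–13]. Unbiasedness shows that the absence of an effect produces no signal. We address the converse, which is the content of the theorem in [1]: when must an effect produce a signal, if the missing parent is an arbitrary confounder?

Theorem 1 answers this question completely. It recovers the equivalence of [1] without monotonicity and for any pattern of missing second parents, apart from one exception that we prove unavoidable. It also identifies the effects themselves. Handling non-monotone effects in complete trios is classical [14], so the substance of the theorem lies in the missing parent. Theorems 2 and 3 give a finite-sample test and a matching lower bound on sample size. Theorem 4 treats linked loci, for which [1] concludes only causal linkage and the localization method of [8] requires phase and a recombination model. To our knowledge, the identification results and the lower bound are new.

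## 2 Theory and Methods

### 2.1 Data structure and method overview

**Family data.** Fix a biallelic SNP. We keep the $n$ families in which some genotyped parent is heterozygous. We call that parent the *index parent*, choosing the mother if both qualify. Let $A\in\{0,1\}$ be the allele that the child receives from the index parent, and let $B\in\{0,1\}$ be the allele from the other parent. We observe the child's genotype $G=A+B$ and trait $Y$. Let $V\in\{0,1,2,*\}$ be the other parent's genotype, where $*$ means missing.

We also observe a *label* $C$ that determines $V$ and takes finitely many values, each with positive probability. One may take $C=V$. The label may also record ancestry or the sex of the index parent. In a duo, it may record the missing parent's transmitted allele at a neighboring SNP, which is visible whenever the index parent is homozygous there. We write the family subscript $j$ only when needed.

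**Overview.** Let $S=1$ if $G=1$ and $S=-1$ otherwise. Checking the four values of $(A,B)$ gives

$$S=(2A-1)(1-2B). \tag{1}$$

Thus $S$ is observed and randomized even when $A$ is hidden. The TPT compares the trait distributions of the groups $S=1$ and $S=-1$. The difficulty is that moving from $S=-1$ to $S=1$ adds an allele in some families and removes one in others, so effects can cancel.

### 2.2 Model assumptions and potential outcomes

**The trait model.** Let $Y(g)$ be the potential outcome under genotype $g$, so that $Y=Y(G)$. As in [1],

$$Y(g)=\alpha_g+\gamma,\qquad g\in\{0,1,2\}, \tag{2}$$

where the $\alpha_g$ are fixed and $\gamma$ is random. We absorb $\alpha_0$ into $\gamma$. The genotype effects are

$$\theta=(\theta_1,\theta_2)=(\alpha_1-\alpha_0,\ \alpha_2-\alpha_1).$$

By Definition 2 of [1], $\mathrm{ACE}(G\to Y)\ne0$ means $\theta\neq0$. For $t\in\mathbb R^2$, put $f_t(0)=0$, $f_t(1)=t_1$ and $f_t(2)=t_1+t_2$. Then $Y=f_\theta(G)+\gamma$.

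**Assumption 1.** *Let $\mathcal F$ be generated by all labels, all potential outcomes, and all alleles $B_j$ received from ungenotyped parents. Given $\mathcal F$, the alleles received from genotyped parents are independent, with $A_j\sim\mathrm{Bernoulli}(1/2)$, and $B_j\sim\mathrm{Bernoulli}(V_j/2)$ when $V_j\ne *$.*

This is Mendel's law, with transmission independent of $\gamma$ as in [1]. It allows $\gamma$ to depend arbitrarily on both parents and on whether the second parent was genotyped. Population structure, assortative mating and parental genetic effects are therefore all permitted. No moments of $\gamma$ are assumed. Linkage to other causal SNPs is deferred to Section 2.8.

Write $q=\mathbb P(B=1)$ and $q_c=\mathbb P(B=1\mid C=c)$. These are observable, since $q_c=\mathbb E[G\mid C=c]-1/2$. We assume $0<q<1$, which follows from the positivity condition used in the proof of Theorem 1 of [1].

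### 2.3 Randomization via the child's heterozygosity

**Assignment indices.** For every label $c$, form the index $S\,\mathcal I(C=c)$, where $\mathcal I$ is the indicator function. For every label with $V=1$, also form $(G-1)\,\mathcal I(C=c)$. List all of these as $W_1,\dots,W_L$.

**Lemma 1.** *Under Assumption 1, fix $\ell$. Given $\mathcal F$ and $|W_{\ell1}|,\dots,|W_{\ell n}|$, the nonzero $W_{\ell j}$ are independent and uniform on $\{-1,1\}$.*

We prove Lemma 1 in Section A.1. For a real random variable $R$, define

$$D(R)=\max_{\ell}\ \sup_y\ \big|\mathbb E[W_\ell\,\mathcal I(R\le y)]\big|.$$

**Definition 1 (Identified set).** *The set $\Theta$ consists of all $t\in\mathbb R^2$ such that some model with effects $t$, satisfying Equation (2) and Assumption 1, produces the observed law of $(C,G,Y)$.*

**Lemma 2.** $\Theta=\{t: D(Y-f_t(G))=0\}$.

We prove Lemma 2 in Section A.2. It shows that the indices $W_\ell$ capture every restriction that the model places on these data.

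### 2.4 TPT parameter to identify causal effects

**Definition 2 (TPT parameter).** $\delta_{\mathrm{TPT}}=D(Y)$.

**Definition 3 (Mirrored model).** *Let $U$ be uniform on $(0,1)$ and independent of everything else. A model is mirrored with parameter $\lambda\ne0$ if all three of the following hold:*

*(i) the second parent is never genotyped;*

*(ii) $q_c=q$ for every $c$;*

*(iii) for every $c$,*

$$\big(\gamma-\lambda qU \mid B=0,\,C=c\big)\ \overset{d}{=}\ \big(\gamma+\lambda(1-q)U\mid B=1,\,C=c\big). \tag{3}$$

**Theorem 1.** *Assume Equation (2), Assumption 1 and $0<q<1$.*

*(A) If the model is not mirrored, then $\Theta=\{\theta\}$. If it is mirrored, then $\lambda$ is unique and*

$$\Theta=\{\theta,\ \theta-\lambda(q,1-q)\}.$$

*(B) Unless the model is mirrored with $\theta=\lambda(q,1-q)$,*

$$\mathrm{ACE}(G\to Y)\neq0\iff\delta_{\mathrm{TPT}}\neq0 .$$

*In the excluded case, the law of $(C,G,Y)$ is exactly that of a model with no causal effect, so no parameter of that law can detect the effect.*

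*Proof.* Fix $t$. Put $w=\theta-t$, $\lambda=w_1+w_2$ and $R=Y-f_t(G)=\gamma+f_w(G)$. Let

$$F_{cb}(y)=\mathbb P(B=b,\ \gamma\le y\mid C=c).$$

The allele $A$ is uniform and independent of $(C,B,\gamma)$. Summing over the four values of $(A,B)$ gives

$$2\,\mathbb E[S\,\mathcal I(R\le y+w_1)\mid C=c]=F_{c0}(y)-F_{c0}(y+w_1)+F_{c1}(y)-F_{c1}(y-w_2).$$

If the label $c$ has $V=1$, then $B$ is also uniform and independent of $\gamma$ given $C=c$. With $F_c=F_{c0}+F_{c1}$,

$$4\,\mathbb E[(G-1)\,\mathcal I(R\le y)\mid C=c]=F_c(y-\lambda)-F_c(y).$$

By Lemma 2, $t\in\Theta$ if and only if, for all $y$,

$$F_{c0}(y+w_1)-F_{c0}(y)=F_{c1}(y)-F_{c1}(y-w_2)\quad\text{for every }c, \tag{4}$$

$$F_c(y)=F_c(y-\lambda)\quad\text{for every }c\text{ with }V=1. \tag{5}$$

These equations hold for $w=0$. Suppose that they hold for some $w\neq0$. If $F$ is the distribution function of a finite measure of mass $m$, Fubini's theorem gives $\int\{F(y+u)-F(y)\}\,dy=mu$ for every real $u$. Integrating Equation (4) therefore yields $(1-q_c)w_1=q_cw_2$, or

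$$w_1=\lambda q_c,\qquad w_2=\lambda(1-q_c).$$

Hence $\lambda\ne0$, and every $q_c$ equals $w_1/\lambda$. This proves condition (ii) and shows that $w=\lambda(q,1-q)$.

A label with $V\in\{0,2\}$ would have $q_c\in\{0,1\}$, which contradicts $0<q<1$. A label with $V=1$ would give $\lambda=0$ on integrating Equation (5). This proves condition (i).

Now divide Equation (4) by $\lambda q(1-q)$. For either sign of $\lambda$, the left side becomes a density of $\gamma-w_1U$ given $B=0,C=c$. The right side becomes a density of $\gamma+w_2U$ given $B=1,C=c$. This proves condition (iii).

Conversely, suppose that the model is mirrored, and set $w=\lambda(q,1-q)$. The two densities agree almost everywhere, hence everywhere by right continuity. So Equation (4) holds, and Equation (5) is vacuous.

To prove that $\lambda$ is unique, fix $c$. Let $\varphi_b$ be the characteristic function of $\gamma$ given $B=b,C=c$, and let $\chi(s)=\mathbb E e^{\mathrm isU}=1+\mathrm is/2+O(s^2)$. Near $s=0$ none of these functions vanishes, and Equation (3) gives

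$$\frac{\varphi_0(s)}{\varphi_1(s)}=\frac{\chi(\lambda(1-q)s)}{\chi(-\lambda qs)}=1+\frac{\mathrm i\lambda s}{2}+O(s^2).$$

The left side does not involve $\lambda$, so it determines $\lambda$. This proves (A).

By Lemma 2, $\delta_{\mathrm{TPT}}=0$ if and only if $0\in\Theta$. Part (B) now follows from (A). $\square$

The equivalence in (B) holds without exception in each of the following situations:

- A positive fraction of families are trios. This includes the setting of Theorem 1 of [1], now without monotonicity.
- The label predicts $B$, in that the $q_c$ are not all equal. This can be checked from genotypes alone.
- The effect is dominant, recessive or non-monotone, since the exception requires $\theta_1\theta_2>0$.
- The effect is additive and $q\ne1/2$.

Mirrored models nevertheless exist for every $q$ and $\lambda$. With a single label and an independent uniform $U'$, take $\gamma=\lambda(1-q)U'$ when $B=0$ and $\gamma=-\lambda qU'$ when $B=1$.

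### 2.5 Explicit formulas and the affected-only design

When moments exist, the effects can be computed directly.

**Lemma 3.** *Assume Equation (2) and Assumption 1.*

*(A) If $\mathbb E|Y|<\infty$, then*

$$2\,\mathbb E[SY\mid C=c]=(1-q_c)\theta_1-q_c\theta_2 . \tag{6}$$

*For a label with $V=1$, also $4\,\mathbb E[(G-1)Y\mid C=c]=\theta_1+\theta_2$. Both identities remain true if Equation (2) is replaced by the weaker condition $\mathbb E[Y(b+1)-Y(b)\mid B=b,C=c]=\theta_{b+1}$ for all $b,c$.*

*(B) Suppose that $\mathbb EY^2<\infty$ and $0<q_c<1$. Let $m_g$ and $v_g$ be the mean and variance of $Y$ given $G=g,C=c$. Define the confounding bias $\Delta_c=\mathbb E[\gamma\mid B=1,C=c]-\mathbb E[\gamma\mid B=0,C=c]$. Then*

$$\theta=\big(m_1-m_0-q_c\Delta_c,\ \ m_2-m_1-(1-q_c)\Delta_c\big),\qquad \Delta_c^2=\frac{v_1-(1-q_c)v_0-q_cv_2}{q_c(1-q_c)}. \tag{7}$$

We prove Lemma 3 in Section A.3. Equation (7) explains the two points in Theorem 1. The excess variance among heterozygous children reveals the magnitude of the confounding by the missing parent, so only its sign can remain hidden.

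**Dichotomous traits.** The weaker condition in Lemma 3(A) accommodates a binary $Y$, with $\theta$ a pair of risk differences. Suppose that two of the $q_c$ differ, or that some label has $V=1$. Then the linear equations in Lemma 3(A) have rank two, so $\theta=0$ if and only if $\mathbb E[W_\ell Y]=0$ for all $\ell$. When $\mathbb P(Y=1)>0$, this is equivalent to $\mathbb E[W_\ell\mid Y=1]=0$ for all $\ell$. The causal interpretation of the affected-only design in Theorem 2 of [1] thus extends to such duos, again without monotonicity.

### 2.6 Proposed hypothesis test

We use a signed empirical distribution statistic of the kind used to test symmetry [15], and invert it by adjusting the responses [16]. Let $n_\ell=\sum_jW_{\ell j}^2$ and, with $0/0=0$,

$$T(t)=\max_\ell\ \sup_y\ \frac{\big|\sum_{j}W_{\ell j}\,\mathcal I\{Y_j-f_t(G_j)\le y\}\big|}{\sqrt{n_\ell}}.$$

For a level $a\in(0,1)$, let $\kappa=\sqrt{2\log(2L/a)}$. The TPT rejects when $T(0)\ge\kappa$.

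**Theorem 2.** *Let Assumption 1 hold.*

*(A) If $Y_j(0)=Y_j(1)=Y_j(2)$ for all $j$, the TPT rejects with probability at most $a$. Under Equation (2), the region $\{t:T(t)<\kappa\}$ covers $\theta$ with probability at least $1-a$. Both statements hold for every $n$ and any dependence among the families' potential outcomes.*

*(B) If the families are independent and identically distributed, $\delta_{\mathrm{TPT}}>0$, and*

$$n\ge 8\log(2L/a)/\delta_{\mathrm{TPT}}^2,$$

*then the TPT has power at least $1-a$.*

*Proof.* For (A), take $t=0$ in the first statement and $t=\theta$ in the second. In both cases the values $Y_j-f_t(G_j)$ are $\mathcal F$-measurable. Fix $\ell$, condition as in Lemma 1, and sort the families by these values. Every sum in the numerator is then a partial sum of one simple random walk of length $n_\ell$. Apply Doob's maximal inequality to the exponential of this walk, using $\cosh s\le e^{s^2/2}$. For $n_\ell\geq1$, the absolute value of the walk reaches $\kappa\sqrt{n_\ell}$ with probability at most $2e^{-\kappa^2/2}=a/L$. A union bound over $\ell$ proves (A).

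For (B), fix $(\ell,y)$ and let $\mu=|\mathbb E[W_\ell\mathcal I(Y\le y)]|$. The summands lie in $[-1,1]$ and $n_\ell\le n$. If $\sqrt n\mu\ge\kappa$, Hoeffding's inequality gives

$$\mathbb P(T(0)<\kappa)\le\exp\{-(\sqrt n\mu-\kappa)^2/2\}.$$

Let $\mu$ approach $\delta_{\mathrm{TPT}}$. Since $\sqrt n\,\delta_{\mathrm{TPT}}\ge2\kappa$, the limiting bound is at most $e^{-\kappa^2/2}\le a$. $\square$

Under the null hypothesis the traits are $\mathcal F$-measurable. The level guarantee therefore also holds when families are selected by their trait values, as in the affected-only design.

### 2.7 Optimal sample size

We next show that $\delta_{\mathrm{TPT}}$ measures the intrinsic difficulty of detection. Consider independent, identically distributed duos following Equation (2) and Assumption 1, with

$$\gamma=\mu_C+\Delta_CB+\epsilon,\qquad |\theta_1|+|\theta_2|+\max_c|\Delta_c|\le K. \tag{8}$$

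Here $\epsilon$ is independent of $(C,A,B)$. It has a positive density $p$ with three continuous derivatives, and we require

$$\int\frac{\bar p(y)^2}{\underline p(y)}\,dy<\infty,\quad\text{where}\quad \bar p(y)=\max_{0\le r\le3}\sup_{|u|\le K}|p^{(r)}(y-u)|,\quad \underline p(y)=\inf_{|u|\le K}p(y-u). \tag{9}$$

The normal, logistic and Student densities satisfy Equation (9). Put $\tau=\theta_1+\theta_2$ and $\rho=\max_c\rho_c$, where

$$\rho_c=|\theta_1-q_c\tau|+q_c(1-q_c)\Big\{\big|(\Delta_c+\tau)^2-\Delta_c^2\big|+|1-2q_c|\,\big|(\Delta_c+\tau)^3-\Delta_c^3\big|\Big\}.$$

The next lemma uses moment comparison by polynomial interpolation, a technique from the theory of finite mixtures [17].

**Lemma 4.** *Let $\xi_+$ and $\xi_-$ be independent of $\epsilon$, each taking at most two values in $[-K,K]$. Let $P_\pm$ and $p_\pm$ be the distribution functions and densities of $\xi_\pm+\epsilon$. Put $m=\max_{1\le r\le3}|\mathbb E\xi_+^r-\mathbb E\xi_-^r|$. There is a constant $M$, depending only on $p$ and $K$, such that*

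$$m\le M\sup_y|P_+(y)-P_-(y)|,\qquad \int\frac{(p_+-p_-)^2}{p_++p_-}\le Mm^2 .$$

We prove Lemma 4 in Section A.4.

**Theorem 3.** *There are positive constants $k_1,k_2,k_3$, depending only on $p$, $K$ and the law of $C$, such that the following hold in every model satisfying Equations (8) and (9).*

*(A) $k_1\rho\le\delta_{\mathrm{TPT}}\le k_2\rho$.*

*(B) Let $a\le1/8$. Suppose that a test based on $n$ observations of $(C,G,Y)$ has level $a$ under every model with $\theta=0$ that satisfies Assumption 1. If it has power at least $1-a$ in the given model, then*

$$n\,\delta_{\mathrm{TPT}}^2\ge k_3\log\frac1{4a}.$$

*Proof.* Given $C=c$, the sign $S$ is uniform and independent of $(B,\epsilon)$. Given also $S=\pm1$, the variable $Y-\mu_c$ is distributed as $\xi_\pm+\epsilon$, where

$$\xi_+=\theta_1+\Delta_cB,\qquad \xi_-=(\Delta_c+\tau)B,\qquad B\sim\mathrm{Bernoulli}(q_c).$$

The three terms of $\rho_c$ are the absolute differences between the first three cumulants of $\xi_+$ and $\xi_-$. Moments and cumulants are polynomial functions of each other, and these functions are Lipschitz on bounded sets. Hence $\rho_c$ and the quantity $m$ of Lemma 4 are within constant factors of each other, with constants depending only on $K$.

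Let $P_{c\pm}$ and $p_{c\pm}$ be the distribution functions and densities of $Y$ given $C=c,S=\pm1$. Then

$$\delta_{\mathrm{TPT}}=\tfrac12\max_c\ \mathbb P(C=c)\sup_y|P_{c+}(y)-P_{c-}(y)|.$$

The first inequality of Lemma 4 gives the lower bound in (A). The second gives the upper bound, because the Cauchy–Schwarz inequality implies $(\int|p_+-p_-|)^2\le2\int(p_+-p_-)^2/(p_++p_-)$.

For (B), let $Q$ be the law of $(C,G,Y)$. Define a law $P_0$ in three steps. Draw $(C,Y)$ from $Q$, draw $S$ uniformly and independently, and draw $G$ from its conditional law under $Q$ given $(C,Y,S)$. Then $D(Y)=0$ under $P_0$. By the construction in Section A.2, $P_0$ arises from a model with $\theta=0$.

Put $u_c=(p_{c+}-p_{c-})/(p_{c+}+p_{c-})$. Then $dQ/dP_0=1+Su_C(Y)$. Using $\log(1+x)\le x$,

$$\mathrm{KL}(Q\|P_0)\le\mathbb E_Q[Su_C(Y)]=\frac12\sum_c\mathbb P(C=c)\int\frac{(p_{c+}-p_{c-})^2}{p_{c+}+p_{c-}}\le\frac{\delta_{\mathrm{TPT}}^2}{k_3}.$$

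The last step holds for a suitable $k_3$ by Lemma 4 and (A). The Bretagnolle–Huber inequality [18, Lemma 2.6] states that the two error probabilities of any test between $P_0^n$ and $Q^n$ sum to at least $\frac12\exp\{-n\,\mathrm{KL}(Q\|P_0)\}$. This sum is at most $2a$, which proves (B). $\square$

By Theorems 2 and 3, the TPT has optimal sample size up to a constant factor at each of these alternatives. This holds even against a valid test that is designed with knowledge of the alternative.

### 2.8 Separating direct causality from causal linkage

Assumption 1 can fail when $\gamma$ contains the effect of a linked SNP. We therefore model $k$ SNPs on one chromosome jointly, using duos.

Let $Z\in\{0,1,2\}^k$ be the genotyped parent's unphased genotype, and let the label $C$ determine $Z$. Let $A,B\in\{0,1\}^k$ be the transmitted haplotypes, so that $G=A+B$ and $Z-A\in\{0,1\}^k$. Put $X=2A-Z$. The trait is $Y=f(G)+\gamma$, where $f$ may include dominance and epistasis.

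**Assumption 2.** $(C,B,\gamma,X)\overset d=(C,B,\gamma,-X)$.

This says that a gamete is as likely as its complement. It permits any crossover process that treats the two homologs symmetrically, including one that varies between families.

Call a function $f'$ *compatible* if some model with trait function $f'$, satisfying Assumption 2, produces the observed law of $(C,G,Y)$. Let $H=G\bmod2$, and write $\oplus$ for coordinatewise addition modulo 2.

**Theorem 4.** *Let Assumption 2 hold.*

*(A) A function $f'$ is compatible if and only if $R=Y-f'(G)$ satisfies*

$$(C,H,R)\overset d=(C,H\oplus Z,R). \tag{10}$$

*(B) Suppose that $f(g)=\beta^\top g$ and $\mathbb E|Y|<\infty$. Suppose also that $\mathbb E[B\mid C,X]=q(C)$, with $q_i(C)\ne1/2$ whenever $Z_i=1$. Define $\psi_i=(2H_i-1)/(1-2q_i(C))$ when $Z_i=1$, and $\psi_i=0$ otherwise. With $+$ denoting the Moore–Penrose inverse, let*

$$\delta^{\mathrm{dir}}=\big(\mathbb E[\psi G^\top]\big)^{+}\,\mathbb E[\psi Y].$$

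*This is a function of the observed law. If $X_d$ is not almost surely a linear combination of the other coordinates of $X$, then $\delta^{\mathrm{dir}}_d=\beta_d$, and every compatible linear function has this $d$th coefficient. Otherwise, every real value of the $d$th coefficient is compatible.*

*Proof.* We have $G=Z/2+B+X/2$. Replacing $X$ by $-X$ turns $G$ into $G-X$, and so turns $H$ into $H\oplus Z$. In a model with trait function $f'$ we have $R=\gamma$. Equation (10) is therefore necessary.

Conversely, assume Equation (10). Let $\nu(\cdot\mid c,h,r)$ be the conditional law of $G$ given $(C,H,R)$. Given $(C,G,R)$, draw $G'$ from $\nu(\cdot\mid C,H\oplus Z,R)$. Equation (10) makes this well defined almost surely and gives

$$(C,R,G,G')\overset d=(C,R,G',G).$$

If $Z_i\ne1$, the two possible child genotypes have different parities, so $G_i'=G_i$. If $Z_i=1$, then $|G_i-G_i'|=1$. Consequently

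$$X=G-G',\qquad A=(Z+X)/2,\qquad B=(G+G'-Z)/2$$

define admissible haplotypes with $A+B=G$. Exchanging $G$ and $G'$ negates $X$ and fixes $B$. Hence Assumption 2 holds with $\gamma=R$, which proves (A).

For (B), note that $q(C)=\mathbb E[G\mid C]-Z/2$ is observable. By Equation (1), $\psi_i=X_i(1-2B_i)/(1-2q_i(C))$ when $Z_i=1$. Thus $\psi$ is odd in $X$, and $\mathbb E[\psi\mid C,X]=X$. It follows that

$$2\,\mathbb E[\psi G^\top]=\mathbb E[\psi X^\top]=\mathbb E[XX^\top]=:\Sigma .$$

The vector $\psi$ is a function of $(C,H)$ that changes sign when $H$ is replaced by $H\oplus Z$. By (A), every compatible $\beta'$ satisfies $\mathbb E[\psi(Y-\beta'^\top G)]=0$. Hence $\Sigma\beta'=2\,\mathbb E[\psi Y]=\Sigma\beta$. Both $\beta'$ and $\delta^{\mathrm{dir}}=\Sigma^+\Sigma\beta$ therefore differ from $\beta$ by an element of

$$\ker\Sigma=\{u:u^\top X=0\text{ almost surely}\}.$$

In the first case of (B), every such $u$ has $u_d=0$, which proves the claim. In the second case, choose $u\in\ker\Sigma$ with $u_d\ne0$. Then $u^\top G=u^\top(Z/2+B)$ is a function of $(C,B)$. For every real $s$, the coefficients $\beta+su$ and residual $\gamma-su^\top G$ satisfy Assumption 2 and produce the same data. $\square$

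In the first case of (B), $\delta_d^{\mathrm{dir}}\ne0$ if and only if SNP $d$ is itself causal, however tightly it is linked to the other modeled SNPs. The condition on $q(C)$ permits population structure and assortative mating that are captured by the label.

## 3 Numerical Results

The results in this section are direct calculations from the formulas above. No simulations are reported.

### 3.1 A mirrored model

Take a single label, $q=1/3$ and $\theta=(1,2)$. Let $\gamma=0$ when $B=1$, and let $\gamma$ be uniform on $\{1,2\}$ when $B=0$. Equation (3) holds with $\lambda=3$. The pair $(G,Y)$ is uniform on

$$(0,1),\ (0,2),\ (1,1),\ (1,2),\ (1,3),\ (2,3).$$

The same law arises with no causal effect if $Y$ is uniform on $\{1,2,3\}$ and $B=\mathcal I(Y=3)$. Equation (7) gives $\Delta=\pm3/2$, and these two roots give exactly the candidates $(0,0)$ and $(1,2)$.

### 3.2 Smallest detectable effects

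At a fixed level, Theorems 2 and 3 place the detection boundary in the model of Equation (8) at $\rho\asymp n^{-1/2}$. Table 1 converts this into effect sizes for fixed allele frequencies.

**Table 1: Optimal detection rates from unphased duos.**

| Frequencies $q_c$ | Effect | Confounding | Order of $\rho$ | Detectable $\lVert\theta\rVert$ |
|---|---|---|---|---|
| not all equal | any | any | $\lVert\theta\rVert$ | $n^{-1/2}$ |
| all equal, not $1/2$ | additive | any | $\lVert\theta\rVert$ | $n^{-1/2}$ |
| all equal, not $1/2$ | worst case | worst case | $\lVert\theta\rVert^3$ | $n^{-1/6}$ |
| all $1/2$ | additive | $\Delta_c=0$ | $\lVert\theta\rVert^2$ | $n^{-1/4}$ |
| all $1/2$ | additive | $\Delta_c=-\theta_1$ | $0$ | none |

For the third row, $|(\Delta+\tau)^3-\Delta^3|\ge|\tau|^3/4$. Together with the first term of $\rho_c$, this bounds $\rho$ below by a constant multiple of $\lVert\theta\rVert^3$. That order is attained at $\theta=\tau(q,1-q)$ and $\Delta_c=-\tau/2$. The other rows follow by substitution.

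## 4 Discussion

The equivalence between a causal effect and a nonzero transmission parameter needs neither monotonicity nor, outside mirrored models, a second genotyped parent. Variation in allele frequency across labels is helpful here. It rules out mirrored models and restores the $n^{-1/2}$ detection rate for every type of effect.

The results have several limits. Theorem 1 retains the constant-effect model of [1]. With heterogeneous effects, transmission is informative only about the children of heterozygotes [19]. Our impossibility statements concern the law of $(C,G,Y)$, so phase, siblings or further covariates may resolve an ambiguity. The optimality in Theorem 3 is up to constants and is proved for location models. Theorem 4 is an identification result, and it requires the causal variants on the chromosome to be among the modeled SNPs.

## Appendix A: Theory

### A.1 Proof of Lemma 1

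Given $\mathcal F$ and all the $B_j$, the $A_j$ are independent and uniform. By Equation (1), so are the $S_j$. The absolute value of $S_j\mathcal I(C_j=c)$ is $\mathcal F$-measurable, which settles the first type of index.

For a label with $V=1$, the variables $G_j-1$ are independent given $\mathcal F$. They take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Conditioning on their absolute values leaves the nonzero signs independent and uniform. $\square$

### A.2 Proof of Lemma 2

Let $R=Y-f_t(G)$. If $t\in\Theta$, then $R$ is $\mathcal F$-measurable in the corresponding model, and Lemma 1 gives $D(R)=0$.

For the converse, consider any law of $(C,G,R)$ with $D(R)=0$ such that $G\le1$ when $V=0$ and $G\ge1$ when $V=2$. Half-lines determine finite signed measures, so $\mathbb E[S\mid C,R]=0$. Likewise, $\mathbb E[G-1\mid C,R]=0$ on $\{V=1\}$. The conditional probabilities of $G=0,1,2$ given $(C,R)$ are therefore

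$$\begin{aligned}
V=0&:\ (\tfrac12,\tfrac12,0), & V=1&:\ (\tfrac14,\tfrac12,\tfrac14),\\
V=2&:\ (0,\tfrac12,\tfrac12), & V=*&:\ (\tfrac{1-\pi}2,\tfrac12,\tfrac\pi2),
\end{aligned}$$

for some function $\pi=\pi(C,R)\in[0,1]$.

Construct a model as follows. Draw $(C,\gamma)$ from the law of $(C,R)$. When $V=*$, give the missing parent genotype 2 with probability $\pi(C,\gamma)$, and genotype 0 otherwise. Let both parents transmit independently according to Mendel's law, and set $Y(g)=f_t(g)+\gamma$.

This model satisfies Assumption 1. Its $(C,G,\gamma)$ has the law of the original $(C,G,R)$, so it reproduces the law of $(C,G,Y)$. $\square$

### A.3 Proof of Lemma 3

All expectations are conditional on $C=c$. By Equation (1) and the independence of $A$,

$$2\,\mathbb E[SY\mid B=b]=(1-2b)\,\mathbb E[Y(b+1)-Y(b)\mid B=b].$$

Averaging over $b$ gives Equation (6). If $V=1$, both alleles are independent of the potential outcomes. Then $4\,\mathbb E[(G-1)Y]=\mathbb E[Y(2)-Y(0)]=\theta_1+\theta_2$. This proves (A).

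For (B), the law of $\gamma$ given $G=0$ is its law given $B=0$, and its law given $G=2$ is its law given $B=1$. Since $S$ is independent of $\gamma$, its law given $G=1$ is the mixture of these two with weights $1-q_c$ and $q_c$. Hence

$$m_1-m_0=\theta_1+q_c\Delta_c,\qquad m_2-m_1=\theta_2+(1-q_c)\Delta_c.$$

The law of total variance gives $v_1=(1-q_c)v_0+q_cv_2+q_c(1-q_c)\Delta_c^2$. $\square$

### A.4 Proof of Lemma 4

Let $\sigma$ be the law of $\xi_+$ minus the law of $\xi_-$. Write $\|h\|=\max_{0\le r\le3}\sup_{[-K,K]}|h^{(r)}|$.

Choose four distinct points of $[-K,K]$ that include the support of $\sigma$, and interpolate $h$ at these points by a cubic. A divided difference of order $r\le3$ is at most $\|h\|/r!$ in absolute value. By Newton's formula, the monomial coefficients of the cubic are bounded by $\|h\|$ times a constant depending only on $K$. Since $\sigma$ has total mass zero,

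$$\Big|\int h\,d\sigma\Big|\le M_K\|h\|\,m \tag{11}$$

for a constant $M_K$.

**The second inequality.** Apply Equation (11) to $h(u)=p(y-u)$. This gives $|p_+(y)-p_-(y)|\le M_K\,\bar p(y)\,m$. Also $p_++p_-\ge2\underline p$. The inequality now follows from Equation (9).

**The first inequality.** Put $\eta=1/(4M_K)$ and fix $r\in\{1,2,3\}$. As $\omega\to0$, the trigonometric polynomial $h(u)=(\sin(\omega u)/\omega)^r$ converges to $u^r$ in the norm $\|\cdot\|$. Choose $\omega>0$ so small that $\|h-u^r\|\le\eta$ and the characteristic function of $\epsilon$ has no zero in $[-3\omega,3\omega]$.

Divide each Fourier coefficient of $h$ by the value of that characteristic function at the same frequency. The result is a real trigonometric polynomial $g$ with $\mathbb E\,g(u+\epsilon)=h(u)$.

Let $\zeta$ be smooth, compactly supported and equal to 1 on $[-1,1]$. Set $g_r(y)=g(y)\zeta(y/N)$. The derivatives of $g_r$ of orders zero to three are bounded uniformly in $N\ge1$, and they agree with those of $g$ on $(-N,N)$. For $N$ large enough, $h_r(u)=\mathbb E\,g_r(u+\epsilon)$ therefore satisfies $\|h_r-u^r\|\le2\eta$. The function $g_r$ depends only on $p$, $K$ and $r$.

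By Equation (11) and integration by parts,

$$\Big|\int u^r\,d\sigma\Big|\le\Big|\int g_r\,d(P_+-P_-)\Big|+\frac m2\le\sup_y|P_+(y)-P_-(y)|\int|g_r'|+\frac m2 .$$

Maximizing over $r$ and rearranging gives

$$m\le2\Big(\max_r\int|g_r'|\Big)\sup_y|P_+(y)-P_-(y)|.\qquad\square$$
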